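# On the Strength of Formulations for the Generalized Regenerator Location Problem: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized regenerator location problem (GRLP) asks for a smallest set of regenerator sites that lets all terminals of an optical network communicate. Theorem 1 of Chen, Ljubić, and Raghavan (2015) states that three formulations of the GRLP have the same linear programming (LP) bound: a cut model on a split graph, a multicommodity flow model, and a directed cut model disaggregated by origin. We show that the theorem is false as stated. On a six-node instance the three bounds are 3/2, 3/2, and 2. We then give a short proof of a corrected theorem. The first two bounds always agree, the third is never smaller, and all three agree once the third model is disaggregated by origin-destination pair. Finally, we show that the original statement does not hold even up to a constant factor. On a family of instances with terminal set $T$ and exponentially many candidate sites, the third bound is at least $(\sqrt{|T|}+1)/2$ times the other two.

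*Keywords:* optical network design; regenerator location; extended formulations; multicommodity flow; node cuts

## 1. Introduction

An optical signal has limited reach, so a long connection must pass through regenerators. These devices are expensive, and a network designer wants to use few of them. In the *generalized regenerator location problem* (GRLP) of Chen et al. (2015), regenerators may be placed on a set $S$ of candidate nodes, and every two nodes of a set $T$ must be able to communicate.

Chen et al. (2015) give three strengthened integer programming models for the GRLP, called $\mathrm{SCUT}$, $\mathrm{MCF}_y^+$, and $\mathrm{DCUT}_{x,y}$. Writing $v_{\mathrm{LP}}(M)$ for the value of the LP relaxation of a model $M$, their main theorem (Theorem 1 there) asserts that

$$v_{\mathrm{LP}}(\mathrm{SCUT})=v_{\mathrm{LP}}(\mathrm{MCF}_y^+)=v_{\mathrm{LP}}(\mathrm{DCUT}_{x,y}). \tag{1}$$

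They use this assertion in choosing a small node-cut model, $\mathrm{NSCUT}$, for their branch-and-cut algorithm.

**Our Contribution.** The aim of this paper was a simpler proof of (1). No proof at full strength can be given, because **the second equality in (1) is false**. We give a six-node counterexample and locate the faulty step in the published argument. We then prove that on every instance

$$v_{\mathrm{LP}}(\mathrm{SCUT})=v_{\mathrm{LP}}(\mathrm{MCF}_y^+)=v_{\mathrm{LP}}(\mathrm{PCUT}_{x,y})\le v_{\mathrm{LP}}(\mathrm{DCUT}_{x,y}),$$

where $\mathrm{PCUT}_{x,y}$ is $\mathrm{DCUT}_{x,y}$ with one arc vector per origin-destination pair in place of one per origin. The proof is a cycle of four short implications. It constructs a flow only once, and it uses neither minimal solutions nor rerouting.

It follows that (1) holds when each origin has a single destination. For every $n\ge2$, we show that (1) can fail when one origin has $n$ destinations. The ratio of the two bounds in these examples is unbounded as $n$ grows.

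**Organization of the Paper.** We close this section with a review of related work. In §2 we define the graphs and the models. Section 3 contains the counterexample, the corrected theorem, and the instances with unbounded ratio. Section 4 concludes.

### 1.1. Related Literature

The graphs and all models other than $\mathrm{PCUT}_{x,y}$ are due to Chen et al. (2015). The first two parts of their proof show that $v_{\mathrm{LP}}(\mathrm{DCUT}_{x,y})\ge v_{\mathrm{LP}}(\mathrm{MCF}_y^+)\ge v_{\mathrm{LP}}(\mathrm{SCUT})$, and these inequalities are correct. We are not aware of an earlier correction to the third part.

The equivalence of node cuts and node-capacitated flows is a standard consequence of the theorem of Ford and Fulkerson (1956), and we claim no novelty for it. Belgi and Nutov (2026, Appendix G) record the short argument for the node-weighted group Steiner tree problem. Steps (i) and (ii) in the proof of our Theorem 1 follow that standard argument. Rehfeldt et al. (2022) compare LP relaxations for two related problems in which only the selected nodes matter, the maximum-weight connected subgraph problem and the uniform weight Steiner tree problem.

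Our examples adapt two known constructions. The six-node instance is a node-capacitated form of the butterfly network of Ahlswede et al. (2000). The larger instances borrow from Zosin and Khuller (2002), who used two consecutive levels of the lattice of subsets of the terminals to obtain a square-root integrality gap for the directed Steiner tree problem (see also Li and Laekhanukit 2022). Their graph is directed and has nonuniform arc costs. We use the whole lattice, which gives an undirected instance with unit node weights, and we compare two LP bounds with each other.

## 2. Preliminaries

### 2.1. The Communication Graph and Its Directed Versions

As in Chen et al. (2015), an instance is given by a *communication graph* $B=(N,E)$, whose nodes are partitioned into *s-nodes* $S$ and *t-nodes* $T$. An edge joins two nodes that are within optical reach of each other. Every graph arises in this way, by giving its edges unit length and setting the reach to one. Each nonadjacent pair of t-nodes must be joined by a path whose internal nodes are s-nodes with regenerators. We assume that the instance is feasible.

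Each nonadjacent pair of t-nodes is ordered as (origin, destination), and $D$ is the set of these ordered pairs. A t-node that plays both roles is replaced by two copies, so the set $V_O$ of origins and the set $V_D$ of destinations are disjoint. For $r\in V_O$, let $V_D(r)=\{d\mid (r,d)\in D\}$.

The directed graph $H=(V_H,A_H)$ has node set $V_O\cup S\cup V_D$. Its arcs are the edges of $B$ directed from $V_O$ to $S$, from $S$ to $V_D$, and in both directions within $S$. In particular, no arc enters an origin and no arc leaves a destination.

The graph $\tilde H$ is obtained from $H$ by replacing each $i\in S$ with a *split arc* $(i',i'')$. Arcs that entered $i$ now enter $i'$, and arcs that left $i$ now leave $i''$. We identify the remaining arcs of $\tilde H$ with the arcs of $H$.

We write $\delta^-(W)$ and $\delta^+(W)$ for the sets of arcs entering and leaving a node set $W$, and $x(U)$ for the sum of the entries of a vector $x$ over $U$. A node set $W$ is an *$(o,d)$-cut* if $o\notin W$ and $d\in W$. A set $U\subseteq S$ is an *$(o,d)$-separator* if it meets every path from $o$ to $d$ in $H$.

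### 2.2. Formulations

We state the LP relaxations directly. All variables lie in $[0,1]$, and every model minimizes $y(S)$. By convention, $y_i=1$ for $i\in V_O\cup V_D$.

*Node-Cut Formulation* ($\mathrm{NSCUT}$):

$$y(U)\ge1\qquad\text{for all }(o,d)\in D\text{ and all }(o,d)\text{-separators }U. \tag{2}$$

*Split-Graph Formulation* ($\mathrm{SCUT}$): There is a variable $z_a$ for each arc $a$ of $\tilde H$, and $y_i$ stands for $z_{i'i''}$. The constraints are

$$z(\delta^-(W))\ge1\qquad\text{for all }(o,d)\in D\text{ and all }(o,d)\text{-cuts }W\text{ of }\tilde H. \tag{3}$$

*Flow Formulation* ($\mathrm{MCF}_y^+$): For each $k=(o,d)\in D$ there is a vector $f^k$ on $A_H$ with

$$f^k(\delta^+(i))-f^k(\delta^-(i))=\begin{cases}1,&i=o,\\-1,&i=d,\\0,&\text{otherwise,}\end{cases}\qquad \forall i\in V_H, \tag{4}$$

$$f^k_{ij}\le\min\{y_i,y_j\}\quad\forall (i,j)\in A_H,\qquad\quad f^k(\delta^-(i))\le y_i\quad\forall i\in S. \tag{5}$$

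*Disaggregated Cut Formulations:* For a pair $(o,d)\in D$, consider the following constraints on a vector $x$ indexed by $A_H$:

$$x(\delta^-(W))\ge1\qquad\text{for all }(o,d)\text{-cuts }W\text{ of }H, \tag{6}$$

$$x(\delta^-(i))\le y_i\quad\forall i\in S,\qquad\quad x(\delta^-(d))=1. \tag{7}$$

The model $\mathrm{DCUT}_{x,y}$ has one vector $x^r$ for each origin $r$. This vector must satisfy (6) and (7) for all pairs $(r,d)$ with $d\in V_D(r)$. These are constraints (11)–(13) of Chen et al. (2015), with their auxiliary variables $y_i^r=x^r(\delta^-(i))$ substituted out.

The model $\mathrm{PCUT}_{x,y}$ has one vector $x^k$ for each pair $k\in D$. This vector must satisfy (6) and (7) for that pair only.

For a model $M$, let $Y(M)\subseteq[0,1]^S$ denote the projection of its LP relaxation onto the variables $(y_i)_{i\in S}$.

## 3. Strength of the Formulations

### 3.1. A Counterexample

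Consider the graph in Figure 1. Its nonadjacent pairs of t-nodes give $D=\{(r,t_1),(r,t_2)\}$. Both ordering rules of Chen et al. (2015) produce this orientation: their numbering rule when $r$ is numbered first, and their greedy Algorithm 1.

```
        r
      /   \
     a     b
     | \ / |
     |  c  |
     | / \ |
    t1 --- t2
```

**Figure 1.** A communication graph with $S=\{a,b,c\}$ and $T=\{r,t_1,t_2\}$. The edges are $ra$, $rb$, $ac$, $bc$, $at_1$, $ct_1$, $bt_2$, $ct_2$, and $t_1t_2$.

**Lemma 1.** *On the instance of Figure 1, $v_{\mathrm{LP}}(\mathrm{MCF}_y^+)=3/2$ and $v_{\mathrm{LP}}(\mathrm{DCUT}_{x,y})=2$. Hence (1) is false.*

**Proof.** Set $y_a=y_b=y_c=1/2$. Send half a unit of the first commodity along each of the paths $(r,a,t_1)$ and $(r,b,c,t_1)$. Send half a unit of the second along each of $(r,b,t_2)$ and $(r,a,c,t_2)$. The two paths of a commodity share no s-node, so (4) and (5) hold, and the value is $3/2$. Conversely, one unit must leave $r$, one must enter $t_1$, and one must enter $t_2$. By (5), each of $y_a+y_b$, $y_a+y_c$, and $y_b+y_c$ is therefore at least 1, so $y(S)\ge3/2$.

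In $\mathrm{DCUT}_{x,y}$ there is a single vector $x=x^r$. Constraint (6) for the cuts $\{a,c,t_1\}$ and $\{b,c,t_2\}$ reads

$$x_{ra}+x_{bc}\ge1,\qquad x_{rb}+x_{ac}\ge1.$$

Together with (7), this gives

$$y_a+y_b+y_c\ \ge\ x_{ra}+x_{rb}+(x_{ac}+x_{bc})\ \ge\ 2.$$

The arborescence formed by $(r,a,t_1)$ and $(r,b,t_2)$ attains the value 2. □

The preprocessing rules (P0)–(P4) of Chen et al. (2015) do not reduce this instance. Every s-node has two nonadjacent neighbors. Every t-node belongs to a pair of $D$ and has two neighbors in the connected set $S$.

*Where the Published Proof Fails.* The third part of that proof takes a minimal feasible solution $z$ of $\mathrm{SCUT}$. It claims that if two commodities with the same origin reach a split arc along different paths, then one of them can be rerouted so that some entry of $z$ decreases.

To see that this fails, let $z$ be $1/2$ on the arcs of $\tilde H$ used by the four paths above, and 0 elsewhere. A unit flow to $t_1$ within these capacities must saturate both arcs leaving $r$. The half that passes through $b$ must continue through $c$. This fills $(c',c'')$, so the half that passes through $a$ must go directly to $t_1$. The flow to $t_1$ is thus unique, and by symmetry so is the flow to $t_2$. Each arc with $z_a>0$ is saturated by one of these two flows, so $z$ is minimal. Yet the two commodities enter $c'$ on different arcs, and neither can be rerouted.

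### 3.2. The Corrected Theorem

**Theorem 1.** *For every GRLP instance,*

$$Y(\mathrm{DCUT}_{x,y})\subseteq Y(\mathrm{NSCUT})=Y(\mathrm{SCUT})=Y(\mathrm{MCF}_y^+)=Y(\mathrm{PCUT}_{x,y}).$$

*Consequently, the last four models have the same LP value, and $v_{\mathrm{LP}}(\mathrm{DCUT}_{x,y})$ is at least this value. If every origin has exactly one destination, all five projections coincide and (1) holds.*

**Proof.** We pass from each model to the next while keeping $y$ fixed. Throughout, $(o,d)$ is an arbitrary pair in $D$.

(i) *From $\mathrm{NSCUT}$ to $\mathrm{SCUT}$.* Set $z_{i'i''}=y_i$ on the split arcs and $z=1$ on all other arcs. Let $W$ be an $(o,d)$-cut of $\tilde H$. If $\delta^-(W)$ contains an arc that is not a split arc, then (3) holds. Otherwise $\delta^-(W)=\{(i',i'')\mid i\in U\}$ for some $U\subseteq S$. Every path from $o$ to $d$ enters $W$, so $U$ is a separator, and (3) follows from (2).

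(ii) *From $\mathrm{SCUT}$ to $\mathrm{MCF}_y^+$.* Take a maximum flow from $o$ to $d$ in $\tilde H$ with capacities $z$. The nodes not reachable from $o$ in its residual graph form an $(o,d)$-cut $W$. Arcs entering $W$ are saturated and arcs leaving $W$ carry no flow, so the flow has value $z(\delta^-(W))\ge1$. Scale it to value 1, and let $f$ be its restriction to $A_H$. At each $i\in S$, both $f(\delta^-(i))$ and $f(\delta^+(i))$ equal the flow on $(i',i'')$, which is at most $y_i$. Since also $f\le z\le1$, constraints (4) and (5) hold.

(iii) *From $\mathrm{MCF}_y^+$ to $\mathrm{PCUT}_{x,y}$.* Take $x^k=f^k$ for $k=(o,d)$. Summing (4) over an $(o,d)$-cut $W$ gives $f^k(\delta^-(W))=1+f^k(\delta^+(W))\ge1$, which is (6). The inequalities in (7) are part of (5). The equation in (7) is (4) at $d$, because no arc leaves $d$.

(iv) *From $\mathrm{PCUT}_{x,y}$ or $\mathrm{DCUT}_{x,y}$ to $\mathrm{NSCUT}$.* Either model supplies a vector $x$ that satisfies (6) and (7) for $(o,d)$. Given an $(o,d)$-separator $U$, let $W$ consist of the nodes of $H$ that cannot be reached from $o$ by a path avoiding $U$. Then $W$ is an $(o,d)$-cut, and every arc entering $W$ ends in $U$. Therefore

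$$1\le x(\delta^-(W))\le\sum_{i\in U}x(\delta^-(i))\le y(U).$$

Steps (i)–(iv) prove the equalities and the inclusion. If every origin has exactly one destination, then $\mathrm{DCUT}_{x,y}$ and $\mathrm{PCUT}_{x,y}$ are the same model. □

Because Theorem 1 concerns projections, it applies equally to the weighted GRLP, whose objective is $\sum_{i\in S}w_iy_i$.

### 3.3. The Ratio of the Bounds Is Unbounded

The instance of Figure 1 is the case $n=2$, $h=1$ of the following construction.

**Theorem 2.** *For all integers $n>h\ge1$ there is a GRLP instance with $n+1$ t-nodes, $2^n-1$ s-nodes, and a single origin, for which*

$$v_{\mathrm{LP}}(\mathrm{SCUT})=v_{\mathrm{LP}}(\mathrm{MCF}_y^+)\le h+\frac{n-h}{h+1}<n=v_{\mathrm{LP}}(\mathrm{DCUT}_{x,y}).$$

*In particular, for $n=m^2-1$ and $h=m-1$ with $m\ge2$, the ratio of the two bounds is at least $(m+1)/2=(\sqrt{|T|}+1)/2$.*

**Proof.** Start from the $n$-dimensional hypercube. Its nodes are the subsets of $\{1,\dots,n\}$, and two subsets are adjacent when they differ in one element. Let $r$ be the empty set, and let $S$ consist of the nonempty sets. Add pairwise adjacent nodes $t_1,\dots,t_n$, and join $t_i$ to every set that contains $i$. With $T=\{r,t_1,\dots,t_n\}$ and $r$ as origin, we have $D=\{(r,t_i)\mid 1\le i\le n\}$.

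First consider $\mathrm{DCUT}_{x,y}$. The set $W_i=\{t_i\}\cup\{X\in S\mid i\in X\}$ is an $(r,t_i)$-cut. The arcs entering it are exactly the arcs $(X\setminus\{i\},X)$ with $i\in X$. These $n$ arc sets are disjoint, and all their arcs end in $S$. By (6) and (7),

$$n\le\sum_{i=1}^n x^r(\delta^-(W_i))\le\sum_{X\in S}x^r(\delta^-(X))\le y(S).$$

The arborescence formed by the paths $(r,\{i\},t_i)$ attains the value $n$.

Next we construct a solution of $\mathrm{NSCUT}$. For $X\in S$, set

$$y_X=\begin{cases}1\big/\binom{n}{|X|},&|X|\le h,\\[3pt] 1\big/\binom nh,&|X|=h+1,\\[3pt] 0,&|X|>h+1.\end{cases}$$

Each of the first $h$ levels has total weight 1, so

$$y(S)=h+\binom n{h+1}\Big/\binom nh=h+\frac{n-h}{h+1}.$$

Fix $i$. Order $\{1,\dots,n\}$ uniformly at random, and let $X_j$ be the set of the first $j$ elements. Consider the path

$$r,\ X_1,\ \dots,\ X_h,\ X_h\cup\{i\},\ t_i,$$

in which $X_h\cup\{i\}$ is skipped if $i\in X_h$. A set $X$ with $|X|\le h$ lies on this path with probability $1/\binom n{|X|}$. A set $X$ with $|X|=h+1$ lies on it only if $X_h=X\setminus\{i\}$, which has probability at most $1/\binom nh$. Thus every $X\in S$ is visited with probability at most $y_X$.

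The path always meets every $(r,t_i)$-separator $U$, so the union bound gives $y(U)\ge1$. Hence $y$ satisfies (2), and Theorem 1 gives the stated bound for $\mathrm{SCUT}$ and $\mathrm{MCF}_y^+$. For $n=m^2-1$ and $h=m-1$ this bound equals $2(m-1)$, and $(m^2-1)/(2(m-1))=(m+1)/2$. □

## 4. Conclusions

Theorem 1 of Chen et al. (2015) is false as stated. It becomes true if its second equality is replaced by "$\le$", or if the directed cut model is disaggregated by pair. Both versions follow from one short argument.

The reason for the discrepancy is simple. The flow model charges an s-node for the largest amount that a single commodity sends through it. The model $\mathrm{DCUT}_{x,y}$ charges it for the capacity of all its entering arcs together, and commodities with a common origin may need different entering arcs.

The correctness of the branch-and-cut algorithm of Chen et al. (2015) is not affected, since $\mathrm{NSCUT}$ remains a valid integer formulation. What changes is that $\mathrm{DCUT}_{x,y}$ is strictly stronger than the model they solve, by an unbounded factor in the worst case. We have not tested whether this extra strength justifies the additional variables in computation.
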